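\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}[2]{#1\langle #2\rangle}
\newcommand{\oo}[2]{\left]#1,#2\right[}

\begin{document}

\title{Undecidability of Univariate Real Algebra with Predicates for Rational
and Integer Spans of Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that univariate real algebra becomes undecidable when the predicates
``$x^n\in\Q$'' and ``$x^n\in\Z$'' are widened to say that $x^n$ is a rational
or integer combination of prescribed powers of $x$. Two literals suffice, and
one does not. Indeed, every recursively enumerable set of integers $\geq 2$ is
the set of integer parts of the solutions $x\geq2$ of some two-literal formula.
With rational coefficients alone, two literals are at least as hard as
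Hilbert's Tenth Problem over $\Q$. The proofs encode Diophantine equations in
the zeros of linear recurrence sequences.
\end{abstract}

\section{Introduction}

A single real variable seems to leave little room for number theory.
Passmore~\cite{Passmore} showed that univariate real algebra stays decidable
when it is extended with all predicates $(x^n\in\Q)$ and $(x^n\in\Z)$. Each of
these says that $x$ is a root of a binomial with given exponents. The minimal
polynomial of such an $x$ is again a binomial, and so the rationality of its
powers is governed by its degree.

However, many elementary facts about algebraic numbers involve relations with
more than two terms. Consider
\[ \forall x\,(x^2\in\Z+\Z x\ \Rightarrow\ x^4\in\Q+\Q x^3). \]
This sentence is true over $\R$, and it becomes false if $\Q$ is replaced by
$\Z$. It has one variable, mentions no coefficients, and is specified by a
list of exponents. One might hope that all such sentences can be decided.

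In this paper, we show that they cannot. For a finite $S\subset\N$ and
$R\in\{\Z,\Q\}$, let us write $(x^n\in\spn{R}{S})$ for
$(x^n\in\sum_{i\in S}Rx^i)$. The predicates of~\cite{Passmore} are those with
$S=\{0\}$. We prove the following.
\begin{itemize}
\item Hilbert's Tenth Problem over $R$ reduces to the satisfiability of
  \[ (x^n\in\spn{R}{S})\ \wedge\ (x^m\notin\spn{\Q}{T}) \]
  (Theorem~\ref{thm:two}). For $R=\Z$ this is therefore undecidable. For $R=\Q$
  undecidability follows from a recent preprint of Bhargava and
  Burungale~\cite{BB}.
\item For every recursively enumerable (r.e.) set $A\subseteq\{2,3,\ldots\}$,
  there is a formula $\Gamma$ of this shape, with $R=\Z$, s.t.
  \[ A=\{\lfloor x\rfloor \mid x\geq2\wedge\Gamma(x)\} \]
  (Theorem~\ref{thm:re}). Thus two fixed predicates already make univariate
  real algebra undecidable.
\item If only integer coefficients are allowed, then three literals suffice for
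  undecidability (Theorem~\ref{thm:three}).
\item A single literal is decidable, and so is the formula displayed in the
  first item when $\spn{\Q}{T}$ is replaced by $\spn{\Z}{T}$. Both statements
  allow arbitrary polynomial side conditions (Theorem~\ref{thm:dec}).
\end{itemize}
The construction also shows that one cannot compute the least order of a
non-zero two-sided integer linear recurrence sequence vanishing on a given
finite set (Corollary~\ref{cor:lrs}). The sets $S$ and $T$ we construct are
large, and we do not determine the least size at which undecidability begins.

\section{Preliminaries}\label{sec:prelim}

Throughout, $R$ is $\Z$ or $\Q$, and a \emph{unit} is an invertible element of
$R$. The variable $x$ ranges over $\R$, with $x^0=1$. We call
$(x^n\in\spn{R}{S})$ a \emph{positive literal} and its negation a
\emph{negative literal}. We write $[a..b]$ for $\{e\in\Z\mid a\leq e\leq b\}$.

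If $G$ is a polynomial or power series, then $[X^e]G$ is its coefficient of
$X^e$. The \emph{support} of $G$ is the set of $e$ with $[X^e]G\neq0$, and $G$
\emph{avoids} a set if its support is disjoint from that set. Irreducibility is
always over $\Q$.

We use the following published results.
\begin{itemize}
\item \emph{The DPRM theorem}~\cite{Mat}. For every r.e.\ set $A\subseteq\Z$
  there is an integer polynomial $P$ s.t.\ for all $a\in\Z$, we have $a\in A$
  iff $P(a,y)=0$ for some integer tuple $y$. In particular, Hilbert's Tenth
  Problem over $\Z$ is undecidable.
\item \emph{Hilbert's Irreducibility Theorem} (HIT), in quantitative
  form~\cite{Cohen}. Let $G\in\Q[y_1,\ldots,y_r,X]$ be irreducible, of degree
  $d\geq1$ in $X$. Then $G(y,X)$ is irreducible of degree $d$ for all but
  $o(B^r)$ of the points $y\in[-B..B]^r$.
\item \emph{Fatou's lemma}~\cite{Fatou}. If $F,G\in\Q[X]$ are coprime, $F(0)=1$
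  and $G/F\in\Z[[X]]$, then $F\in\Z[X]$.
\item \emph{Ax's theorem}~\cite{Ax}. It is decidable whether a sentence in the
  language of valued fields holds in $\Q_p$ for every prime $p$.
\end{itemize}

It is convenient to put equations into a normal form, of a kind going back to
Skolem.

\begin{definition}[Simple system]
A simple system $\Sigma$ consists of variables $z_1,\ldots,z_\nu$, terms
$w_1,\ldots,w_\tau$ and finitely many equations. Each term is either a product
$z_iz_j$ or a difference $z_i-z_j$ with $j<i$. Each equation equates two
different entries of the list $1,0,z_1,\ldots,z_\nu,w_1,\ldots,w_\tau$.
\end{definition}

Any finite system of integer polynomial equations can be made simple. First
move monomials across so that all coefficients are non-negative. Then name $0$,
$1$ and every intermediate sum and product by a new variable, writing a sum
$z_l=z_i+z_j$ as $z_l-z_j=z_i$. Each solution over $R$ extends uniquely to the
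new variables, and every term is equated to a variable.

\section{The Reduction}

Fix a simple system $\Sigma$. We shall store a solution of $\Sigma$ among the
coefficients of the minimal polynomial of $x$. The difficulty is that our
predicates have no access to the values of these coefficients. In essence, they
can only require certain coefficients of certain polynomials to vanish.

We proceed in three steps. First, we express $\Sigma$ by prescribing zero
coefficients in several multiples of an unknown polynomial $Q$. Next, we merge
these multiples into a single product $QH$. Finally, we arrange for $QH$ to
appear inside a power series $1/F$, whose zero coefficients can be prescribed
by one negative literal.

\subsection{Encoding equations by tests}

Let $N=2\nu+\tau+3$. We give each entry of the list
$1,0,z_1,\ldots,z_\nu,w_1,\ldots,w_\tau$ a \emph{position}. The positions of
$1$ and $0$ are $N$ and $N+1$, and those of $z_i$ and $w_l$ are
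\[ \pi_i=N+1+i \qquad\text{and}\qquad \rho_l=N+2\nu+1+l. \]
Note that $\rho_\tau=2N-2$. For $z\in R^\nu$, let
\[ Q_z=\sum_{e=0}^{N}X^e+\sum_{i=1}^{\nu}z_iX^{\pi_i}
      +\sum_{l=1}^{\tau}w_l(z)X^{\rho_l}+X^{2N}+X^{4N}. \]
Zero coefficients are unaffected by passing from $Q(X)$ to $\gamma Q(tX)$ with
$\gamma,t$ units. So we can hope to characterise the $Q_z$ only up to this
scaling.

\begin{definition}[Frame]
A preframe is a polynomial $Q=\sum q_eX^e\in R[X]$ with support in
$[0..2N]\cup\{4N\}$ s.t.\ $q_{4N}$ is a unit. It is a frame if moreover $q_0$
and $q_{2N}$ are units and $q_{2N}^2=q_0q_{4N}$.
\end{definition}

\begin{definition}[Test]
A test is a pair $(U,C)$ with $U\subseteq[1..N]$ and $C\subseteq[1..2N]$. A
polynomial $Q$ passes the test if there is a
$G=1-\sum_{u\in U}\beta_uX^u\in R[X]$ s.t.\ $QG$ avoids $C$. We call $G$ a
certificate.
\end{definition}

Setting $q_e=0$ for $e<0$, the condition on a certificate reads
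\begin{equation}\label{eq:test}
 q_e=\sum_{u\in U}\beta_uq_{e-u}\qquad(e\in C).
\end{equation}
We use some elements of $C$ to determine the $\beta_u$, and the others to
impose the relation we want. To $\Sigma$ we associate the following tests, each
listed with its intended certificate $G$.
\begin{enumerate}
\item $(\{1\},[1..N])$, with $G=1-X$.
\item $(\{N\},\{N,2N\})$, with $G=1-X^N$.
\item $(\emptyset,C)$, where $C$ is $[N+1..2N-1]$ with all $\pi_i$ and $\rho_l$
  removed. Here $G=1$.
\item For each term $w_l=z_iz_j$: $(\{u\},\{\pi_i,\rho_l\})$, where
  $u=\rho_l-\pi_j$. Here $G=1-z_iX^u$.
\item For each term $w_l=z_i-z_j$: $(\{u,v\},\{u,N+1,\rho_l\})$, where
  $u=\rho_l-\pi_i$ and $v=\rho_l-\pi_j$. Here $G=1-X^u+X^v$.
\item For each equation, between entries at positions $e'<e$:
  $(\{u\},\{u,e\})$, where $u=e-e'$. Here $G=1-X^u$.
\end{enumerate}
All positions lie in $[N..2N]$, so every $u$ and $v$ above lies in $[1..N]$.

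\begin{lemma}[Soundness and completeness of the tests]\label{lem:tests}
If $z\in R^\nu$ solves $\Sigma$, then $Q_z$ is a frame and passes all the tests
with the listed certificates. Conversely, if a frame $Q$ passes all the tests,
then $Q=\gamma Q_z(tX)$ for some units $\gamma,t$ and some solution
$z\in R^\nu$ of $\Sigma$. Its only certificates are then the listed ones,
evaluated at $tX$.
\end{lemma}
\begin{proof}
We begin with the converse. Test 1 gives $t\in R$ with $q_e=t^eq_0$ for
$0\le e\leq N$. Test 2 then gives $\beta_N=t^N$ and $q_{2N}=t^{2N}q_0$. As $Q$
is a frame, $t$ is a unit and $q_{4N}=t^{4N}q_0$. Replace $Q$ by
$q_0^{-1}Q(X/t)$ and each certificate $G$ by $G(X/t)$. We now have
\[ q_0=\cdots=q_N=q_{2N}=q_{4N}=1. \]
Put $z_i=q_{\pi_i}$. Test 3 gives the zero coefficients of $Q_z$, including
$q_{N+1}=0$. We apply (\ref{eq:test}) to the remaining tests.

[Test 4]: We have $0\leq\pi_i-u=N+1+i+j-2\nu-l\leq N$, so $q_{\pi_i-u}=1$. Thus
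$e=\pi_i$ gives $\beta_u=z_i$, and $e=\rho_l$ gives $q_{\rho_l}=z_iz_j$.

[Test 5]: As $j<i$, we have $u<v$. Thus $e=u$ gives $\beta_u=1$. Next, $e=N+1$
gives $0=\beta_u+\beta_v$. So $e=\rho_l$ gives $q_{\rho_l}=z_i-z_j$.

[Test 6]: The index $u$ gives $\beta_u=1$, and the index $e$ gives
$q_e=q_{e'}$.

Hence $Q=Q_z$, the tuple $z$ solves $\Sigma$, and the certificates are as
listed. For the first claim, the same instances of (\ref{eq:test}) hold by
substitution. \qed
\end{proof}

\subsection{Merging the tests}

Let $(U_1,C_1),\ldots,(U_J,C_J)$ be the tests. We place their certificates far
apart inside one polynomial $H$. We must take care that no certificate is
multiplied by zero, since its test would then be passed vacuously. To prevent
this, we link each block of $H$ to the next by an equation which propagates
invertibility. Let $o_j=2N+4Nj$ for $0\leq j<2J$, and let
\begin{align*}
 V&=\{0\}\cup\{o_j\mid 0\leq j<2J\}\cup\textstyle\bigcup_{i=1}^J(o_{2i-1}+U_i),\\
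 Y&=\{4N\}\cup\{o_j\mid 0\leq j<2J\}\cup\textstyle\bigcup_{i=1}^J(o_{2i-1}+C_i).
\end{align*}
For a solution $z$ of $\Sigma$ with listed certificates $G_1,\ldots,G_J$, let
\[ H_z=-1+\sum_{i=1}^{J}\left(X^{o_{2i-2}}-X^{o_{2i-1}}G_i\right). \]

\begin{lemma}[One product suffices]\label{lem:merge}
If $z\in R^\nu$ solves $\Sigma$, then $H_z$ has support in $V$ and $Q_zH_z$
avoids $Y$. Conversely, let $Q$ be a preframe, and let $H\in R[X]$ have support
in $V$. Suppose $H(0)$ is a unit and $QH$ avoids $Y$. Then $Q=\gamma Q_z(tX)$
for some units $\gamma,t$ and some solution $z\in R^\nu$ of $\Sigma$, and every
coefficient of $H$ is a unit multiple of $0$, $1$ or some $z_i$.
\end{lemma}
\begin{proof}
The polynomials with support in $V$ are those of the form
$H=b+\sum_jX^{o_j}B_j$, where $b$ and the $B_j$ with $j$ even are constants,
and $B_{2i-1}$ has support in $\{0\}\cup U_i$. Let $b_j=B_j(0)$. For any
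preframe $Q$, we have
\begin{align}
 [X^{2N}]QH&=q_{2N}b+q_0b_0,\label{eq:m1}\\
 [X^{4N}]QH&=q_{4N}b+q_{2N}b_0,\label{eq:m2}\\
 [X^{o_j}]QH&=q_{4N}b_{j-1}+q_0b_j &&(1\leq j<2J),\label{eq:m3}\\
 [X^{o_{2i-1}+e}]QH&=[X^e]QB_{2i-1} &&(1\leq e\leq2N).\label{eq:m4}
\end{align}
Indeed, the blocks are $4N$ apart and $\deg(QB_j)\leq5N$, so only neighbouring
blocks interact. Also, $\deg(bQ)<o_1=6N$. In (\ref{eq:m3}) we use $q_{4N-u}=0$
for $1\leq u\leq N$. In (\ref{eq:m4}) we use that $B_{2i-2}$ is constant, so
that $\deg(QB_{2i-2})\leq4N$.

For $Q_z$ and $H_z$ we have $q_0=q_{2N}=q_{4N}=1$, $b=-1$, $b_j=(-1)^j$ and
$B_{2i-1}=-G_i$. The first claim follows by Lemma~\ref{lem:tests}.

For the converse, $q_{4N}b$ is a unit. So $q_{2N}$ and $b_0$ are units by
(\ref{eq:m2}), and then $q_0$ is a unit by (\ref{eq:m1}). These two equations
also give $q_{2N}^2=q_0q_{4N}$. Thus $Q$ is a frame. By (\ref{eq:m3}) and
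induction, every $b_j$ is a unit. By (\ref{eq:m4}), $B_{2i-1}/b_{2i-1}$ is a
certificate for the $i$th test. Now apply Lemma~\ref{lem:tests}. \qed
\end{proof}

\subsection{Passing to a single real number}

We next pack $Q$ and $H$ into one polynomial $F$, in such a way that expanding
$1/F$ multiplies them. Let
\[ s=2\max(V\cup Y)+1,\qquad k=s+4N,\qquad d=3k. \]
Observe that $k$ and $d$ are odd. Let $W=V\cup[s..s+2N]\cup\{k\}$ and
\[ E=\big([1..d]\setminus(2k+W)\big)\ \cup\ (4k+s+Y)\ \cup\ \{2d\}
   \ \subseteq\ [1..2d]. \]

\begin{definition}[Code]
A code over $R$ is a polynomial $F\in R[X]$ of degree $d$ s.t.\ $F(0)=1$, the
leading coefficient of $F$ is a unit, and the power series $1/F$ avoids $E$.
\end{definition}

\begin{lemma}[Structure of codes]\label{lem:codes}
If $z\in R^\nu$ solves $\Sigma$, then
\[ F_z=1-X^{2k}(H_z+X^sQ_z) \]
is a code over $R$. Conversely, every code $F$ over $R$ has the form
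\[ F=1-X^{2k}\big(H+\gamma X^sQ_z(tX)\big) \]
with $\gamma,t,z,H$ as in Lemma~\ref{lem:merge}. Moreover,
$([X^d]F)^2=([X^{2k}]F)^3$.
\end{lemma}
\begin{proof}
Let $F\in R[X]$ have degree $d$, constant term $1$ and a unit as leading
coefficient. The series $1/F=\sum u_eX^e$ avoids $[1..2k-1]\subseteq E$ iff
$F=1-X^{2k}B$ for some $B\in R[X]$ of degree $k$. In that case,
\[ 1/F=1+X^{2k}B+X^{4k}B^2+X^{6k}B^3+\cdots. \]
Thus $u_{2k+e}=[X^e]B$ and $u_{4k+e}=[X^e]B^2$ for $0\leq e<2k$, while
\[ u_{2d}=([X^k]B)^2+B(0)^3. \]
So $1/F$ avoids the first part of $E$ iff $B$ has support in $W$. This says
that $B=H+X^sQ$, where $H$ has support in $V$ and $Q$ is a preframe. Then
\[ B^2=H^2+2X^sQH+X^{2s}Q^2. \]
For $e\in Y$ we have $\deg(H^2)<s+e<2s$, and so $u_{4k+s+e}=2[X^e]QH$. Hence
$1/F$ avoids the second part of $E$ iff $QH$ avoids $Y$. Finally, $u_{2d}=0$ iff
$q_{4N}^2=-H(0)^3$. This equation holds for $Q_z$ and $H_z$. In general, it
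makes $H(0)$ a unit, and it is the last assertion of the lemma. Both directions
now follow from Lemma~\ref{lem:merge}. \qed
\end{proof}

A negative literal usually holds at a generic point. But if $x$ has degree at
most $d$ and $T$ is large, then the powers $x^j$ with $j\in T$ usually span all
of $\Q(x)$. To say that they miss an element is then to impose equations on the
minimal polynomial of $x$. Let
\[ I=[1-d..-1]\cup E\qquad\text{and}\qquad T=\{2d-e\mid e\in I\}. \]
The next lemma uses only that $d\geq2$ and $E\subseteq[1..2d]$.

\begin{lemma}[Negative literals prescribe zeros]\label{lem:dual}
Let $x$ be algebraic of degree at most $d$. Then $x^{2d}\notin\spn{\Q}{T}$ iff
$x$ has degree $d$ and $1/F$ avoids $E$, where $F$ is the minimal polynomial of
$x$ scaled so that $F(0)=1$.
\end{lemma}
\begin{proof}
If $x=0$, both sides fail. If $x\neq0$ has degree less than $d$, then the $d-1$
consecutive powers $x^{2d+1},\ldots,x^{3d-1}$ span $\Q(x)$. Their exponents lie
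in $T$, so again both sides fail.

Let $x$ have degree $d$. Then $x^{2d},\ldots,x^{3d-1}$ is a basis of $\Q(x)$.
Let $\ell:\Q(x)\to\Q$ be the coordinate function of $x^{2d}$ in this basis. The
span of the $x^j$ with $j\in T$ contains the hyperplane $\ker\ell$. So it
misses $x^{2d}$ iff $\ell(x^j)=0$ for all $j\in T$.

Put $u_e=\ell(x^{2d-e})$ for $e\in\Z$, and write $F=\sum f_iX^i$. Then $u_0=1$,
$u_{-1}=\cdots=u_{1-d}=0$, and for all $e$,
\[ \sum_{i=0}^df_iu_{e-i}=\ell\big(x^{2d-e}F(x)\big)=0. \]
Hence $\sum_{e\geq0}u_eX^e=1/F$. Thus $\ell(x^j)=0$ for all $j\in T$ iff $1/F$
avoids $E$. \qed
\end{proof}

We can now write down our formula. With $S=[0..d]\setminus\{2k\}$, let
\[ \Gamma_R=(x^{2k}\in\spn{R}{S})\ \wedge\ (x^{2d}\notin\spn{\Q}{T}). \]
All exponents in $\Gamma_R$ are computed from $\Sigma$, and they do not depend
on $R$.

\begin{theorem}[Solutions of $\Gamma_R$]\label{thm:sol}
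A real number satisfies $\Gamma_R$ iff it is a root of an irreducible code over
$R$.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ The positive literal gives $f=\sum_{i=0}^df_iX^i\in R[X]$ with
$f_{2k}=1$ and $f(x)=0$. By Lemma~\ref{lem:dual}, $f$ is irreducible of degree
$d$ and $f/f_0$ is a code over $\Q$. This settles $R=\Q$. If $R=\Z$, then the
last assertion of Lemma~\ref{lem:codes}, applied over $\Q$, gives
$(f_d/f_0)^2=(1/f_0)^3$. That is, $f_0f_d^2=1$. So $f_0=1$ and $f_d=\pm1$, and
$f$ is a code over $\Z$.

$(\Leftarrow)$ Let $x$ be a root of an irreducible code $F$. By
Lemma~\ref{lem:codes}, $[X^{2k}]F$ is a unit, so the positive literal holds.
The negative literal holds by Lemma~\ref{lem:dual}. \qed
\end{proof}

\subsection{Undecidability}

It remains to produce codes that are irreducible and have a real root. For this
we use HIT.

\begin{theorem}[Two literals]\label{thm:two}
From an integer polynomial $P$ one can compute $n,m,S,T$ s.t., for each
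$R\in\{\Z,\Q\}$, $P$ has a zero over $R$ iff
\[ \exists x\,\big(x^n\in\spn{R}{S}\ \wedge\ x^m\notin\spn{\Q}{T}\big). \]
In particular, sentences of this form with $R=\Z$ are undecidable.
\end{theorem}
\begin{proof}
Make $P=0$ into a simple system, and add a last variable $z_\nu$ occurring in
no term or equation. Take the resulting $\Gamma_R$. If it is satisfiable, then
$P$ has a zero over $R$ by Theorem~\ref{thm:sol} and Lemma~\ref{lem:codes}.

Conversely, fix a solution over $R$ and let $z_\nu$ vary. No certificate
involves $z_\nu$. So $F_z=F_0-z_\nu X^e$, where $e=2k+s+\pi_\nu$ and $F_0$ is a
fixed polynomial with $F_0(0)=1$. This is linear in $z_\nu$ with coprime
coefficients, and hence irreducible in $\Q[z_\nu,X]$. By HIT, $F_z$ is
irreducible for some $z_\nu\in\Z$. As $d$ is odd, $F_z$ has a real root, and
this root satisfies $\Gamma_R$. \qed
\end{proof}

In Theorem~\ref{thm:two} the predicates vary with the input. For the predicates
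of~\cite{Passmore}, a fixed system is easily decided on any bounded interval:
either its solutions are dense, or only finitely many candidates need checking.
Let us now show that for a fixed pair of our literals, the dependence on the
interval can be as complicated as any r.e.\ set. We make two adjacent
coefficients of every code so large that they determine where its large real
roots lie.

\begin{theorem}[R.e.\ sets as integer parts]\label{thm:re}
For every r.e.\ set $A\subseteq\{2,3,\ldots\}$ there is a formula
$\Gamma=(x^n\in\spn{\Z}{S})\wedge(x^m\notin\spn{\Q}{T})$ s.t.
\[ A=\{\lfloor x\rfloor\mid x\geq2\wedge\Gamma(x)\}. \]
\end{theorem}
\begin{proof}
By DPRM, there is a simple system $\Sigma_0$ with a variable $a$ whose values
over the integer solutions form the set $A$. We may assume that $\Sigma_0$ has
variables forced to equal $1$, $2$ and $-(2a+1)$, and that each of its terms is
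equated to a variable. Add an unconstrained variable $\lambda$. Naming
intermediate results as in Sec.~\ref{sec:prelim}, add variables for
\[ L_0=\sum_{z_i\text{ in }\Sigma_0}z_i^2,\qquad L=L_0^{2^\kappa},\qquad
   K=(2\lambda+1)L,\qquad 2K,\qquad -(2a+1)K. \]
Here $L$ is obtained by $\kappa$ squarings. Finally, append two product terms
which occur in no equation:
\[ w_{\tau-1}=\big(-(2a+1)K\big)\cdot K,\qquad w_\tau=(2K)\cdot K. \]
Call the result $\Sigma$. Each squaring increases $N$ by $3$, so we can choose
$\kappa$ with $2^\kappa\geq2N+3$. Let $\Gamma=\Gamma_\Z$.

[Estimates]: Let $z$ be an integer solution of $\Sigma$. Then $a\geq2$ and
$|K|\geq L\geq L_0\geq(2a+1)^2$. Every variable, and every term other than the
last two, has absolute value at most $\mu=(2a+1)|K|$. Consider the increasing
function
\[ \psi(\xi)=\xi^{2N+3}+\xi^3+K^2(2\xi-2a-1). \]
We have $a^{2N+3}\leq L$ and $\mu+2L\leq(2a+3)|K|\leq K^2$. Therefore
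\begin{equation}\label{eq:psi}
 \psi(a)\leq2L-K^2\leq-\mu\qquad\text{and}\qquad\psi(a+1)\geq K^2\geq\mu.
\end{equation}
The part of $Q_z$ of degree at least $2N-3$ is $X^{2N-3}\psi(X)$. Let $F$ be a
code over $\Z$ arising from $z$ as in Lemma~\ref{lem:codes}, so that
$\gamma,t\in\{\pm1\}$. Put $\sigma=d-2N-3$. The part of $F$ of degree at least
$\sigma$ is $\varepsilon X^\sigma\psi(tX)$ for some sign $\varepsilon$, and all
other coefficients of $F$ have absolute value at most $\mu$. Summing a finite
geometric series, we obtain
\begin{equation}\label{eq:err}
 \left|\varepsilon x^{-\sigma}F(x)-\psi(tx)\right|<\mu\qquad(x\geq2).
\end{equation}

$(\supseteq)$ Let $x\geq2$ satisfy $\Gamma$. By Theorem~\ref{thm:sol} and
Lemma~\ref{lem:codes}, $x$ is a root of such an $F$, for some solution $z$. By
(\ref{eq:err}), $|\psi(tx)|<\mu$. By (\ref{eq:psi}), $a<tx<a+1$. Thus $t=1$ and
$\lfloor x\rfloor=a\in A$.

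$(\subseteq)$ Let $a\in A$, and fix a corresponding solution of $\Sigma_0$.
Each $\lambda\in\Z$ extends it to a solution $z$ of $\Sigma$. By (\ref{eq:psi})
and (\ref{eq:err}) with $t=1$, the code $F_z$ has a root in $\oo{a}{a+1}$. We
need only choose $\lambda$ so that $F_z$ is irreducible.

Every variable, and every term other than the last two, is a polynomial of
degree at most one in $\lambda$. Hence $-F_z=F_0+\lambda F_1+\lambda^2F_2$ with
$F_0,F_1,F_2\in\Z[X]$. Here $F_0$ is monic of degree $d$, $F_0(0)=-1$,
$\deg F_1\leq\sigma+1<d$, and
\[ F_2=4L^2X^\sigma(2X-2a-1). \]
The roots of $F_2$ are $0$ and $a+\frac12$, and by the rational root theorem
neither is a root of $F_0$. So $F_z$ has no non-constant factor in $\Q[X]$. The
discriminant $F_1^2-4F_0F_2$ has leading coefficient $-32L^2<0$, so it is not a
square in $\Q(X)$. Thus $F_z$ is irreducible in $\Q[\lambda,X]$, and HIT
supplies the required $\lambda$. \qed
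\end{proof}

\noindent Taking $A$ non-recursive, we obtain the following.

\begin{corollary}[Two fixed predicates]\label{cor:fixed}
There is a fixed conjunction $\Gamma$ of two literals s.t.\ no algorithm
decides, given $a\in\N$, whether $\exists x\,(a\leq x<a+1\wedge\Gamma(x))$.
\end{corollary}

So far the negative literal has had rational coefficients. We shall see in
Sec.~\ref{sec:dec} that this is unavoidable for formulas of this shape. We can,
however, dispense with rational coefficients at the price of a second positive
literal.

\begin{theorem}[Integer coefficients only]\label{thm:three}
Sentences of the following form are undecidable:
\[ \exists x\,\big(x^{n_1}\in\spn{\Z}{S_1}\ \wedge\ x^{n_2}\in\spn{\Z}{S_2}
   \ \wedge\ x^{n_3}\notin\spn{\Z}{S_3}\big). \]
\end{theorem}
\begin{proof}
Take $\Sigma$ as in the proof of Theorem~\ref{thm:two}, and let $D=\max V<s$.
Put
\[ S_1=\{0\}\cup[s..s+2N],\qquad
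   S_2=(V\setminus\{0\})\cup\big([s..k+D]\setminus(s+Y)\big). \]
We claim that
\[ (x^k\in\spn{\Z}{S_1})\wedge(x^0\in\spn{\Z}{S_2})
   \wedge(x^{k-1}\notin\spn{\Z}{[0..k-2]}) \]
is satisfiable iff $\Sigma$ has an integer solution.

$(\Rightarrow)$ By the first literal, $x$ is a root of some
$f=f_0+X^sQ\in\Z[X]$ with $Q$ a monic preframe. So $x$ is an algebraic integer.
By the third literal its degree is at least $k$, and thus $f$ is its minimal
polynomial. By the second literal, $x$ is a root of some $g\in\Z[X]$ with
$g(0)=1$ and support in $\{0\}\cup S_2$. Hence
\[ g=fH=f_0H+X^sQH \]
for some $H\in\Z[X]$ of degree at most $D<s$. It follows that $f_0H(0)=1$, that
$H$ has support in $V$, and that $QH$ avoids $Y$. Apply Lemma~\ref{lem:merge}.

$(\Leftarrow)$ As in Theorem~\ref{thm:two}, we can choose a solution $z$ s.t.\
$f=1+X^sQ_z$ is irreducible. Its degree $k$ is odd, so it has a real root $x$,
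which satisfies the first and third literals. By Lemma~\ref{lem:merge},
$g=-fH_z$ witnesses the second. \qed
\end{proof}

Lemma~\ref{lem:codes} also has a consequence that does not mention real
algebra. Say that $u:\Z\to R$ has \emph{order at most $d$} if there are
$f_0,\ldots,f_d\in\Q$, not all zero, with $\sum_if_iu_{e-i}=0$ for all
$e\in\Z$. For a finite $I\subset\Z$, let $\mathrm{ord}_R(I)$ be the least order
of a non-zero $u:\Z\to R$ vanishing on $I$. Periodic sequences show that this
is finite.

\begin{corollary}[Recurrences with prescribed zeros]\label{cor:lrs}
Hilbert's Tenth Problem over $R$ reduces to deciding, given $I$ and $d$,
whether $\mathrm{ord}_R(I)\leq d$. In particular, $\mathrm{ord}_\Z$ is not
computable.
\end{corollary}
\begin{proof}
Take $d$ and $I=[1-d..-1]\cup E$ as above. By Lemma~\ref{lem:codes}, it suffices
to show that $\mathrm{ord}_R(I)\leq d$ iff there is a code over $R$.

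$(\Leftarrow)$ The extreme coefficients of a code $F$ are units. So its
recurrence can be run in both directions within $R$, starting from
$u_{1-d}=\cdots=u_{-1}=0$ and $u_0=1$. Then $\sum_{e\geq0}u_eX^e=1/F$, and $u$
vanishes on $I$.

$(\Rightarrow)$ Let $u\neq0$ have order at most $d$ and vanish on $I$. As $u$
has $d-1$ consecutive zeros, its order is not less than $d$. So $f_0f_d\neq0$,
and then $u_0u_{-d}\neq0$. With $F=f_0^{-1}\sum f_iX^i$ and
$F^*=f_d^{-1}\sum f_{d-i}X^i$, we have
\[ \sum_{e\geq0}u_eX^e=u_0/F\qquad\text{and}\qquad
   \sum_{e\geq0}u_{-d-e}X^e=u_{-d}/F^*. \]
Thus $F$ is a code over $\Q$. If $R=\Z$, then $F,F^*\in\Z[X]$ by Fatou's lemma.
So $f_d/f_0=\pm1$, and $F$ is a code over $\Z$. \qed
\end{proof}

\section{Decidable Cases}\label{sec:dec}

We now show that Theorem~\ref{thm:two} cannot be improved by dropping a
literal, nor by giving the negative literal integer coefficients. As
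in~\cite{Passmore}, we work cell by cell and construct witnesses by a density
argument.

Consider a positive literal $(x^n\in\spn{R}{S})$ with $n\notin S\neq\emptyset$,
and a non-empty open interval $c\subseteq\oo{0}{+\infty}$. Dividing by a power
of $x$, we may assume $\min(S\cup\{n\})=0$. In this section, let
$d=\max(S\cup\{n\})$. Call a polynomial $f$ \emph{admissible} if it has support
in $S\cup\{n\}$ and $[X^n]f=1$ (when $R=\Z$) or $[X^n]f\neq0$ (when $R=\Q$).
The literal holds at $x\in c$ iff $x$ is a root of an admissible $f\in\Z[X]$.

We say $c$ is \emph{narrow} if $R=\Z$, $S=\{i\}$ is a singleton, and $x^{n-i}$
is bounded on $c$. The literal then has only finitely many solutions in $c$.

\begin{lemma}[Density with congruences]\label{lem:density}
Suppose $c$ is not narrow. Let $g\in\Z[X]$ be admissible and let $q\geq1$. Then
there is an admissible $f\in\Z[X]$ with $f\equiv g\pmod q$ which is irreducible
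of degree $d$ and has a root in $c$.
\end{lemma}
\begin{proof}
Let $y\in\Z^r$ list the free coefficients of $f$. So $r=|S|$ if $R=\Z$, and
$r=|S|+1$ if $R=\Q$. If $r\geq2$, pick $\alpha<\beta$ in $c$. Then $f(\alpha)$
and $f(\beta)$ are affine functions of $y$ with independent linear parts. So
$f(\alpha)<0<f(\beta)$ holds on a translate of a non-empty open cone. If $r=1$,
then $f=X^n+yX^i$. As $c$ is not narrow, $f$ has a root in $c$ for all
sufficiently negative $y$.

In both cases, for large $B$, a proportion bounded away from zero of the
$y\in[-B..B]^r$ give an admissible $f\equiv g\pmod q$ with a root in $c$. As an
element of $\Q[y,X]$, $f$ has degree one in $y$. A factor lying in $\Q[X]$ must
divide each $X^i$ with $i\in S\cup\{n\}$, including $X^0$. So $f$ is
irreducible in $\Q[y,X]$, and HIT completes the proof. \qed
\end{proof}

Now consider a negative literal $(x^m\notin\spn{\Z}{T})$, and let
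$M=\max(T\cup\{m,d\})$. For a prime $p$, say that $f\in\Z_p[X]$ is
\emph{obstructed} if
\begin{equation}\label{eq:obs}
 X^m-\sum_{j\in T}y_jX^j=fh,\qquad\deg h\leq M-d,
\end{equation}
has no solution with all $y_j\in\Z_p$ and $h\in\Q_p[X]$.

\begin{lemma}[Reduction to the $p$-adics]\label{lem:padic}
Suppose $c$ is not narrow. Then
$(x^n\in\spn{R}{S})\wedge(x^m\notin\spn{\Z}{T})$ is satisfiable over $c$ iff,
for some prime $p$, some admissible $f\in\Z_p[X]$ is obstructed.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Let $x$ be a solution, and let $f\in\Z[X]$ be admissible with
$f(x)=0$. Then (\ref{eq:obs}) has no solution with $y_j\in\Z$ and $h\in\Q[X]$.
Eliminating the coefficients of $h$ leaves a rational linear system in the
$y_j$ with no integer solution. By the Smith normal form, it has no solution
over $\Z_p$ for some $p$.

$(\Leftarrow)$ We first show that being obstructed is an open condition on
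admissible polynomials. Let $f_1,f_2,\ldots$ be admissible and unobstructed,
and let them converge to an admissible $f$. Note $f\neq0$. The left side of
(\ref{eq:obs}) lies in $\Z_p[X]$, so by Gauss's lemma the corresponding
polynomials $h$ have $p$-adically bounded coefficients. By compactness, a
subsequence of the solutions converges to a solution for $f$.

So there are an admissible $g\in\Z[X]$ and a power $q$ of $p$ s.t.\ every
admissible $f\equiv g\pmod q$ is obstructed. Choose $f$ by
Lemma~\ref{lem:density}, and let $x\in c$ be a root. If
$x^m=\sum_{j\in T}y_jx^j$ with $y_j\in\Z$, then (\ref{eq:obs}) is solvable,
since $f$ is irreducible of degree $d$. Contradiction. \qed
\end{proof}

\begin{theorem}[Decidable cases]\label{thm:dec}
Let $\varphi(x)$ be a quantifier-free formula in the language of ordered rings.
The satisfiability of $\varphi\wedge\Gamma$ is decidable if $\Gamma$ is a single
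literal, or if $\Gamma=(x^n\in\spn{R}{S})\wedge(x^m\notin\spn{\Z}{T})$ with
$R\in\{\Z,\Q\}$.
\end{theorem}
\begin{proof}
Cut $\R$ at $0$ and at the real roots of the non-zero polynomials in $\varphi$,
and keep the cells on which $\varphi$ holds. At an algebraic point $\alpha$, we
can evaluate any literal by solving a linear system over $\Q$ or $\Z$ in a
basis of $\Q(\alpha)$. All literals are invariant under $x\mapsto-x$. So it
remains to decide $\Gamma$ over an open cell $c\subseteq\oo{0}{+\infty}$.

A positive literal with $n\in S$ is true and can be dropped. One with
$S=\emptyset$ is false on $c$. A negative literal on its own is satisfiable
over $c$ iff $m\notin T$, as any transcendental point shows. In the remaining
cases we have a positive literal as above. If $c$ is narrow, we list its
finitely many solutions and evaluate $\Gamma$ at each. Otherwise, the positive
literal on its own is satisfiable by Lemma~\ref{lem:density}, and the pair is
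governed by Lemma~\ref{lem:padic}. The existence of an obstructed admissible
$f\in\Z_p[X]$ is expressed by a sentence about the valued field $\Q_p$ which
does not depend on $p$. Apply Ax's theorem to its negation. \qed
\end{proof}

\section{Examples}

\subsection{Example 1}
The formula
\[ (x^2\in\Z+\Z x+\Z x^3)\ \wedge\ (x^6\notin\Q+\Q x^5+\Q x^7+\Q x^8) \]
shows the mechanism of Theorem~\ref{thm:sol} on a small scale. Let
$f=f_0+f_1X+X^2+f_3X^3$ witness the first literal. Lemma~\ref{lem:dual}, with
$d=3$ and $E=\{1,6\}$, gives $f_1=0$ and $f_0f_3^2=1$. So $f=1+X^2\pm X^3$.
Conversely, if $x^3=x^2+1$ and $y=2x^2+x$, then
\[ x^5=y+1,\qquad x^7=2y+3,\qquad x^8=3y+4,\qquad x^6=3x^2+x+2\notin\Q+\Q y. \]
Thus, although each literal holds on a dense set, their conjunction has exactly
the two solutions $x=\pm1.4655\ldots$

\subsection{Example 2}
Let us return to the sentence in the introduction. Its conclusion is trivial
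for rational $x$. Let $x$ be irrational with $x^2=ax-b$ and $a,b\in\Z$. Then
\[ x^3\in(a^2-b)x+\Z\qquad\text{and}\qquad x^4\in(a^3-2ab)x+\Z. \]
As $a^2>4b$, we have $a^2\neq b$. So $1$ and $x^3$ span $\Q(x)$, and the
sentence is true. But if $a$ and $b$ are odd, then $a^2-b$ is even and
$a^3-2ab$ is odd, so that $x^4\notin\Z+\Z x^3$. This is an obstruction at
$p=2$. By Lemma~\ref{lem:density}, the sentence with $\Z$ in place of $\Q$ has
counterexamples in every open interval.

\section{Discussion and Related Work}

We list the work closest to ours, together with the sources of the ideas we
have used.
\begin{itemize}
\item Passmore~\cite{Passmore} decides all Boolean combinations of polynomial
  constraints and literals with $S=\{0\}$.\footnote{On bounded cells, that
  procedure should try every degree allowed by the constraints rather than only
  the least: consider $(x^2\in\Z)$ on $\oo{1}{2}$. Decidability is unaffected.}
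  He proposes an extension to constraints $(p(x)\in\Q)$. Such a constraint still
  has one unknown coefficient, whereas ours have several, and our lower bounds
  do not apply to it.
\item Richardson~\cite{Richardson} obtains undecidable problems in one real
  variable by using the sine function to encode tuples of integers. Here no
  transcendental function is present, and all witnesses in the reduction are
  algebraic of a known degree.
\item Jensen, Kahle and Katth\"an~\cite{JKK} decide whether a multivariate
  polynomial ideal contains a binomial. Boege, Hofer and Kahle~\cite{BHK} show
  that the same question for trinomials is undecidable, and this has been
  extended to every larger bound on the number of terms~\cite{kterms}. There the
  ideal is given and the exponents are sought. We are given the exponents, and
  seek a maximal ideal of $\Q[X]$.
\item Fr\"oberg and Shapiro~\cite{FS} study the varieties of recurrences of a
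  given order with a non-trivial solution vanishing on a given set. Their link
  between such recurrences and ranks of generalised Vandermonde matrices is the
  duality behind Lemma~\ref{lem:dual}. Corollary~\ref{cor:lrs} shows that
  finding rational points on these varieties is as hard as Hilbert's Tenth
  Problem over $\Q$.
\item Simulating addition and multiplication by linear dependences goes back to
  von Staudt. It underlies Mn\"ev's universality theorem~\cite{Mnev} and
  Sturmfels's reduction of Hilbert's Tenth Problem over $\Q$ to matroid
  realisability~\cite{Sturmfels}. Our tests follow this idea, under the
  restriction that all vectors be powers of one number.
\item Spacing out the coefficients of a polynomial, so that their products can
  be read off from a power of it, is a standard Diophantine device. See, e.g.,
  Matiyasevich and Robinson~\cite{MR}.
\item Bhargava and Burungale~\cite[Theorem~A]{BB}, building on an approach of
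  OpenAI, prove in a recent preprint that $\Z$ is Diophantine in $\Q$. Hence
  Hilbert's Tenth Problem over $\Q$ is undecidable. We rely on this only to pass
  from our reductions with $R=\Q$ to undecidability.
\end{itemize}

We know of no earlier undecidability result for these predicates, or for
$\mathrm{ord}_R$. Together, Theorems~\ref{thm:two} and~\ref{thm:dec} classify
the implications
\[ \forall x\,\big(\varphi(x)\wedge x^n\in\spn{R}{S}\ \Rightarrow\
   x^m\in\spn{R'}{T}\big). \]
They are decidable for $R'=\Z$ and undecidable for $R'=\Q$, with the case
$R=R'=\Q$ resting on~\cite{BB}. The asymmetry comes from the compactness of
$\Z_p$. Lying outside an integer span is preserved by small $p$-adic
perturbations of the minimal polynomial, for a suitable $p$. Lying outside a
rational span can impose exact equations.

Three questions remain open. First, by Corollary~\ref{cor:fixed} there is a
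least $w$ s.t.\ univariate real algebra with all predicates having $|S|\leq w$
is undecidable, and $w\geq2$ by~\cite{Passmore}. What is $w$? Second, does any
bound on $|S|$ give undecidability with rational coefficients alone? Our proof
of Theorem~\ref{thm:re} does not adapt, since these predicates are invariant
under multiplying $x$ by a non-zero rational. Third, is the satisfiability of
two positive integer literals over an interval decidable?

\section{Conclusion}

The decidability of univariate real algebra with predicates for rational and
integer powers does not extend to spans of powers. One positive and one negative
literal can force the minimal polynomial of $x$ to record a solution of any
given Diophantine equation. A single literal remains decidable, so this lower
bound is optimal in the number of literals.

\begin{thebibliography}{99}

\bibitem{Ax} Ax, J.: The elementary theory of finite fields. Ann. of Math. 88,
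239--271 (1968)

\bibitem{BB} Bhargava, M., Burungale, A.: A Diophantine definition of $\Z$ in
$\Q$. Preprint, arXiv:2611.16130 (2026)

\bibitem{BHK} Boege, T., Hofer, A., Kahle, T.: Trinomial containment in
polynomial ideals is undecidable. Preprint, arXiv:2608.31162 (2026)

\bibitem{Cohen} Cohen, S.D.: The distribution of Galois groups and Hilbert's
irreducibility theorem. Proc. London Math. Soc. (3) 43, 227--250 (1981)

\bibitem{kterms} Containment of polynomials with at most $k$ terms in ideals is
undecidable for every $k\geq3$. Preprint, arXiv:2612.30885 (2026)

\bibitem{Fatou} Fatou, P.: S\'eries trigonom\'etriques et s\'eries de Taylor.
Acta Math. 30, 335--400 (1906)

\bibitem{FS} Fr\"oberg, R., Shapiro, B.: Vandermonde varieties and relations
among Schur polynomials. arXiv:1302.1298 (2013)

\bibitem{JKK} Jensen, A., Kahle, T., Katth\"an, L.: Finding binomials in
polynomial ideals. Res. Math. Sci. 4 (2017)

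\bibitem{Mat} Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)

\bibitem{MR} Matiyasevich, Y., Robinson, J.: Two universal 3-quantifier
representations of recursively enumerable sets (1974). English translation:
arXiv:0802.1052

\bibitem{Mnev} Mn\"ev, N.E.: The universality theorems on the classification
problem of configuration varieties and convex polytopes varieties. In: Topology
and Geometry: Rohlin Seminar. Lecture Notes in Math., vol. 1346, pp. 527--543.
Springer (1988)

\bibitem{Passmore} Passmore, G.O.: Decidability of univariate real algebra with
predicates for rational and integer powers. In: CADE-25. Springer (2015).
arXiv:1506.04863

\bibitem{Richardson} Richardson, D.: Some undecidable problems involving
elementary functions of a real variable. J. Symbolic Logic 33, 514--520 (1968)

\bibitem{Sturmfels} Sturmfels, B.: On the decidability of Diophantine problems
in combinatorial geometry. Bull. Amer. Math. Soc. 17, 121--124 (1987)

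\end{thebibliography}

\end{document}
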